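# Leading a Best Response Teammate Is Hard: A Short Proof from Vertex Cover

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad hoc agent can improve the payoff of its team by choosing actions that steer a teammate toward the best joint action. Agmon and Stone showed that if the teammate best responds to the agent's last mem actions, where mem ≥ 2 is part of the input, then finding the maximal length of an optimal path to that joint action is NP-hard. Their proof encodes Hamiltonian Path using time-indexed actions and trap actions. This paper gives a short proof from Vertex Cover. Up to a shift and a scaling, the game is the incidence matrix of the graph with one extra row and one extra column, and the length of every optimal path is the size of a minimum vertex cover plus one. The proof holds for every tie-breaking rule, and it also shows that finding an optimal path, or its cost, is NP-hard.

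**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Theory

**Keywords:** Ad hoc teamwork, bounded memory, best response, NP-hardness

## 1. INTRODUCTION

An agent that joins an existing team may be unable to reprogram its teammates, or even to talk to them. If they react to what they observe, however, it can still lead them through its own actions. Leading takes time, and the team loses payoff along the way, so the agent should look for the cheapest route to the best joint action.

Stone *et al.* [8] found such a route in polynomial time for a single teammate that best responds to the agent's latest action. For a teammate that remembers mem actions, Agmon and Stone [1] gave an algorithm whose running time is exponential in mem. One could prune the search by knowing how long an optimal path can be, but they proved that finding this length is NP-hard [1, Theorem 1]. Their reduction from Hamiltonian Path sets mem to the number of vertices. It uses actions indexed by a vertex and a time step, trap actions that punish repeated visits, and fifteen payoff rules.

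We prove the same theorem with a simpler construction. A best response depends on which actions are remembered and how often, but not on their order. We therefore reduce from a problem in which order plays no part, and the time indices and traps become unnecessary. The agent plays vertices, and the teammate keeps playing edges until those vertices cover the graph, a device adapted from Conitzer and Sandholm [4]. Each such round costs about one unit, so the cheapest way to lead is to play a minimum vertex cover. The only outside result the proof needs is the NP-completeness of Vertex Cover.

## 2. PROBLEM DESCRIPTION

We use the two-agent model of [1, 8]. The ad hoc agent $A$ chooses rows and its teammate $B$ chooses columns of a payoff matrix $M$, simultaneously, in rounds $0,1,2,\ldots$ The largest payoff $m^*$ is attained at a single joint action $(a^*,b^*)$. The *cost* of a joint action is $C(a,b)=m^*-M(a,b)$.

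Round 0 is a given joint action $(a_0,b_0)$. In each later round, $B$'s *memory* consists of the last mem actions of $A$, padded with copies of $a_0$ if necessary. Agent $B$ best responds to their empirical distribution. Equivalently, it plays a column $b$ with the smallest *total*, meaning the sum of $C(a,b)$ over the remembered actions $a$, counted with multiplicity. Ties may be broken by any rule.

**Definition.** A *path* to $m^*$ is a sequence of joint actions that follows these rules and eventually repeats $(a^*,b^*)$ forever. Its *length* is the number of rounds before this final repetition, and its *cost* is the sum of the costs of its rounds. A path of minimal cost is *optimal*, and $S^*$ is the maximal length of an optimal path.

The input consists of $M$, $(a_0,b_0)$ and mem. The memory size thus varies with the instance, as it does in the proof in [1]. Section 3.3 explains why it must.

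## 3. LEADING A TEAMMATE WITH MEMORY > 1

We first prove the theorem and illustrate it. We then check that the proof is insensitive to the conventions of the model, and discuss fixed memory sizes. The proof does not depend on these later parts.

### 3.1 NP-hardness of finding the maximal optimal length

**Theorem 1.** *For two agents, with* mem ≥ 2 *given in the input, it is NP-hard to find $S^*$. It is also NP-hard to find an optimal path or its cost. These statements hold for every tie-breaking rule.*

**Proof.** A *vertex cover* of a graph $G=(V,E)$ is a set of vertices that meets every edge. Let $\tau$ be the smallest size of a vertex cover. Given $G$ and $k$, deciding whether $\tau\le k$ is NP-complete [6]. We may assume that $G$ has an edge $b_0$ and, by adding one, an isolated vertex $a_0$. Let $n=|V|$, so that $\tau+1\le n$.

Set $\mathsf{mem}=n$ and $\varepsilon=1/(n+1)$. The actions of $A$ are the vertices and a new action $a^*$. The actions of $B$ are the edges and a new action $b^*$. Play starts at $(a_0,b_0)$, and $M=-C$, where $C$ is as follows.

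| $C$ | edge $e$ | $b^*$ |
|---|---|---|
| **vertex** $v$ | $1+\varepsilon$ if $v\in e$, and $1$ otherwise | $1+\varepsilon^2$ |
| $a^*$ | $n+1$ | $0$ |

This game can be built in polynomial time. Say that a vertex *covers* the edges containing it, and that $a^*$ covers all edges.

**(i) $B$ plays $b^*$ if and only if the actions in its memory cover all edges.** A covered edge has total at least $n+\varepsilon$, while $b^*$ has total at most $n+n\varepsilon^2<n+\varepsilon$. So if all edges are covered, $b^*$ is the only best response. If some edge is uncovered, then $a^*$ is not in memory. That edge has total $n$, which is less than the total $n+n\varepsilon^2$ of $b^*$.

**(ii) Some path costs less than $\tau+2$.** Let $A$ play the vertices of a minimum cover in rounds $1,\ldots,\tau$, and $a^*$ from then on. The memory contains the cover in round $\tau+1$, and it contains $a^*$ in every later round. By (i), $B$ plays $b^*$ in all these rounds. The cost is therefore at most $(\tau+1)(1+\varepsilon)<\tau+2$.

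**(iii) Every path that costs less than $\tau+2$ has length $\tau+1$.** Let $t$ be the first round in which $A$ plays $a^*$. In that round $B$ plays $b^*$, since an edge would cost $n+1\ge\tau+2$. As $a_0$ covers nothing, (i) shows that the vertices played in rounds $1,\ldots,t-1$ form a cover. Hence $t\ge\tau+1$. On the other hand, every round other than $(a^*,b^*)$ costs at least 1, so the whole path has at most $\tau+1$ such rounds. Rounds $0,\ldots,t-1$ are all of this kind. Thus $t=\tau+1$, and only $(a^*,b^*)$ is played from round $t$ on.

By (ii) and (iii), every optimal path has length $\tau+1$, and its cost lies in $[\tau+1,\tau+2)$. In particular,
$$S^*=\tau+1,$$
and $\tau$ can be read from $S^*$, from an optimal path, or from the optimal cost. $\square$

Figure 1 shows the game for a triangle $uvw$ together with the isolated vertex $a_0$. Here $n=4$ and $\tau=2$.

| | $uv$ | $vw$ | $uw$ | $b^*$ |
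|---|---|---|---|---|
| $a_0$ | 25 | 25 | 25 | 26 |
| $u$ | 30 | 25 | 30 | 26 |
| $v$ | 30 | 30 | 25 | 26 |
| $w$ | 25 | 30 | 30 | 26 |
| $a^*$ | 125 | 125 | 125 | **0** |

**Figure 1: The costs for a triangle, multiplied by 25.**

After $A$ plays $u$, the column totals are $105,100,105,104$, so $B$ chooses the uncovered edge $vw$. After $A$ also plays $v$, they are $110,105,105,104$, so $B$ chooses $b^*$. This gives a path of length 3 and cost at most 85. Playing $a^*$ at once gives a shorter path, but it costs 150.

### 3.2 On the conventions of the model

The same game proves the theorem under each of the following variations.

- **Small integer payoffs.** The matrix $(n+1)^3-(n+1)^2C$ has the same best responses and optimal paths as $M$, and its entries are integers between $0$ and $(n+1)^3$. Hardness therefore holds even when all numbers, including mem, are written in unary.
- **The end of a path.** By (i), once $(a^*,b^*)$ has been played, $A$ can keep the team there at no cost. Ending paths at the first occurrence of $(a^*,b^*)$ thus leaves $S^*$ unchanged. Ending them after mem consecutive occurrences, as with the terminal vertex of [1], adds $\mathsf{mem}-1$.
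- **The first round.** If round 0 is not charged, the cost of every path decreases by 1.
- **The initial memory.** If the memory is not padded, it holds $\ell$ actions for some $1\le\ell\le n$. The proof of (i) then applies with $\ell$ in place of $n$.

### 3.3 On fixed memory sizes

The discussion in [1, Section 4.1] mentions hardness for mem = 2, although the reduction there uses mem = $n$. In the model of Section 2, hardness for a fixed memory size would imply P = NP. We verify this with a version of the graphical representation in [1].

**Proposition 2.** *Suppose that $m^*$ is attained at a single joint action and that $B$ breaks ties by a fixed order on its actions. For each fixed value of* mem, *$S^*$ can be found in polynomial time.*

**Proof.** Assume $(a_0,b_0)\ne(a^*,b^*)$, since otherwise $S^*=0$. If $A$ has $x$ actions, form a directed graph on the $x^{\mathsf{mem}}$ possible memories. For each memory $w$ and action $a$, add an arc from $w$ to the updated memory, with weight $C(a,b)$, where $b$ is $B$'s response to $w$.

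Let $Z$ be the set of memories from which playing $a^*$ forever costs nothing. It contains $(a^*,\ldots,a^*)$, so membership can be tested by simulating mem rounds. Delete all arcs that start in $Z$. An optimal path begins its final repetition exactly when the memory first lies in $Z$. Optimal paths of length $L$ therefore correspond to minimum-weight walks from $(a_0,\ldots,a_0)$ to $Z$ with $L-1$ arcs.

A cycle of weight zero uses only $a^*$, so it passes through $(a^*,\ldots,a^*)$ and has been deleted. Hence the arcs that lie on minimum-weight walks form an acyclic graph. A shortest path computation finds these arcs, and a longest path computation in the acyclic graph gives $S^*$. $\square$

## 4. RELATED WORK

Stone *et al.* [8] introduced the problem of leading a best response teammate; see also the journal treatment [9]. The hardness theorem is due to Agmon and Stone [1], whose proof works with the optimal cost and the optimal path. We keep their choice mem = $n$ and their use of a designated start action and a final pair of actions. Their game must force $A$ to follow the edges of the graph and never return to a vertex. In our game $A$ may play the vertices in any order, and a repeated vertex simply wastes a round.

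Conitzer and Sandholm [4] reduced Vertex Cover to optimal commitment in Bayesian games, and Sauerberg and Oesterheld [7] reused that reduction in a setting with payments. There the leader plays vertices, and the follower prefers a special action to all edges exactly when the leader's vertices form a cover. This is the idea behind step (i). In their one-shot game the two players have separate payoffs, and the size of the cover is limited by the number of leader types. In our setting a single matrix must both guide $B$ and charge $A$. We achieve this by letting $B$'s preferences depend on perturbations too small to offset the cost of one round. The general link between optimal teaching and covering problems appears in the work of Goldman and Kearns [5].

Assos *et al.* [3] proved, by a reduction from Hamiltonian Cycle, that optimizing against fictitious play over a given horizon is NP-hard in general-sum games. Ahmadi *et al.* [2] proved hardness of approximation against the same learner in zero-sum games, and gave dynamic programs for learners with small memory. Those hardness results concern players with different payoffs, whereas Theorem 1 concerns a team with a common payoff and no given horizon.

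## 5. CONCLUSIONS AND FUTURE WORK

We have given a short proof that finding the maximal length of an optimal path is NP-hard for two agents when the teammate's memory size is part of the input. The game has five distinct payoffs, and the theorem follows from the identity $S^*=\tau+1$.

Our construction relies on a teammate that reacts to very small differences in payoff. A natural next step is to look for an equally simple reduction when the payoffs come from a fixed finite set, or when the teammate plays only an approximate best response.
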